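# Discretizing Causal Graphs with Feedback: The Price of a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every feedback system that contracts the maximum norm can be simulated, on the same graph, by a finite-state system with a unique equilibrium and no limit cycles. For $n$ variables and error $\delta$, on the order of $\log\min(n,1/\delta)$ extra bits per variable are necessary and sufficient. In arbitrarily large networks of gain $\lambda$, exactly the fraction $\log_2(1+\lambda)$ of each word must be given up.

## 1 INTRODUCTION

Feedback affects discrete and continuous causal models differently. Nonlinear continuous systems can violate the $d$-separation criterion [Spirtes, 1995], and Pearl and Dechter (1996) argued that discrete systems with a unique solution cannot. Neal (2000) found that their hypothesis is too weak, but the conclusion holds when every ancestral subsystem also has a unique solution [Forré and Mooij, 2017, Bongers et al., 2021].

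Pearl and Dechter hoped to reach continuous systems through discrete simulation, and they ended their paper with the obstacle: rounding a stable system tends to make it unstable. Neal likewise observed that a discretized system may have no solution or several. This leaves two questions. Can a stable continuous system be discretized so that it keeps a unique, attracting equilibrium? If so, how many states does it take?

We answer both for systems that contract the maximum norm, the standard condition for convergence under every order of updates [Bertsekas and Tsitsiklis, 1989]. Such a discretization always exists, and it can be built one equation at a time. Uniqueness, however, has a price that no design avoids. We determine its order for all sizes and precisions, and find its leading constant in the two extreme regimes (at high precision, for monotone or low-gain systems).

Earlier analyses of quantized contractions give convergence to a neighborhood of the equilibrium [Cui and Lau, 2010], and limit cycles have long been studied for particular linear filters [Claasen et al., 1976]. The closest result is due to Batziou et al. (2025). For monotone contractions in two and three dimensions, they obtain a unique discrete fixed point by refining the grid, interpolating and shifting. Our Lemma 4 has the same three ingredients, but works in every dimension and preserves the graph. We know of no earlier lower bound on the cost of uniqueness.

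## 2 CONTINUOUS VS. DISCRETE THEORIES: A REVIEW

Throughout, $0<\lambda<1$ and $0<\delta\le 1/2$. Distances and Lipschitz constants refer to the maximum norm, and $\log$ is to base 2. The letters $c,C$ denote positive constants that depend only on $\lambda$ and may change between occurrences. To *clip* a number to an interval is to move it to the nearest point of that interval.

### 2.1 CAUSAL THEORIES

**Definition 1** *A causal theory $T$ consists of variables $X_1,\dots,X_n$, independent disturbances $U_1,\dots,U_n$, and measurable equations*

$$x_i=f_i(pa_i,u_i),\qquad i=1,\dots,n, \tag{1}$$

*where the parent set $PA_i$ does not contain $X_i$. Its graph has an arrow from each member of $PA_i$ to $X_i$. The theory has* gain $\lambda$ *if the variables range over $[0,1]$ and every $f_i(\cdot,u_i)$ is $\lambda$-Lipschitz. It is* monotone *if every $f_i(\cdot,u_i)$ is nondecreasing.*

An intervention $do(x_I)$ replaces the equations indexed by $I$ with constants. We allow $I=\emptyset$. By Banach's theorem, a theory of gain $\lambda$ has exactly one solution for every $u$ and every intervention.

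### 2.2 DISCRETE SIMULATIONS

**Definition 2** *An $(N,\delta)$-simulation of $T$ consists of state sets $S_i$ with $|S_i|\le N$, readouts $d_i:S_i\to[0,1]$, encoders $e_i:[0,1]\to S_i$, and measurable equations*

$$s_i=F_i(s_{PA_i},u_i). \tag{2}$$

*For every $u$ and every intervention $do(x_I)$, the equations (2) for $i\notin I$, together with $s_i=e_i(x_i)$ for $i\in I$, must have exactly one solution $s$. This solution must satisfy $|d_i(s_i)-x_i|\le\delta$ for all $i$, where $x$ is the corresponding solution of $T$.*

A simulation thus has the same graph and disturbances as $T$. Its states need not be numbers, and its equations may be designed with knowledge of the whole theory.

An *update* replaces some of the states by the right-hand sides of their equations. We call a simulation *stable* if the following holds for every $u$, with any set of variables held at arbitrary states: the remaining equations have exactly one solution, and it is reached from every initial state by every sequence of updates that treats each free variable infinitely often. A stable simulation has no limit cycles.

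Let $N_\lambda(n,\delta)$ be the least $N$ such that every theory of gain $\lambda$ with at most $n$ variables has an $(N,\delta)$-simulation. The readouts must come within $\delta$ of every point of $[0,1]$, so $N\ge 1/(2\delta)$. Without feedback, ordinary rounding achieves $N\le C/\delta$ for every $n$. The cost of feedback is therefore measured by the number of *guard bits*

$$g_\lambda(n,\delta)=\log\big(2\delta\,N_\lambda(n,\delta)\big)\ \ge 0 .$$

## 3 THE MAIN RESULTS

**Theorem 1** *For all $n$ and $\delta$,*

$$c\log\min(n,1/\delta)-C\ \le\ g_\lambda(n,\delta)\ \le\ C\log\min(n,1/\delta)+C. \tag{3}$$

*The upper bound is attained by stable simulations in which each $F_i$ is constructed from $f_i,\lambda,n,\delta$ alone.*

The lower bound makes no assumption about dynamics. The next two theorems sharpen (3) at high precision and in large networks.

**Theorem 2**

*(i) Every theory of gain $\lambda$ with $n$ variables has a stable $(N,\delta)$-simulation with $N\le Cn^2/\delta$. If the theory is monotone, or if $\lambda\le1/3$, then $N\le Cn/\delta$ suffices.*

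*(ii) For each $n$, there is a monotone theory of gain $\lambda$ with $n$ variables that requires $N\ge cn/\delta$ whenever $\delta\le c^n$. This holds even if Definition 2 is imposed only for $I=\emptyset$.*

For monotone theories, and for all theories of gain at most $1/3$, the price at high precision is thus $\log n+O(1)$ bits per variable.

**Theorem 3** *Let $\alpha(\lambda)=1/(1-\log(1+\lambda))$. Then*

$$\left(\frac{\lambda(1-\lambda)}{20\,\delta}\right)^{\alpha(\lambda)}\le\ \sup_n N_\lambda(n,\delta)\ \le\ 2\,\delta^{-\alpha(\lambda)}, \tag{4}$$

*and the upper bound is attained by stable simulations.*

In other words, if networks of every size are to be served, a word of $b$ bits yields $b(1-\log(1+\lambda))+O(1)$ bits of precision. At gain $1/2$, about 58 percent of the word is spent on making the equilibrium unique.

The $d$-separation criterion is valid for a discrete theory with independent disturbances in which the equations of every ancestral set have a unique solution [Forré and Mooij, 2017, Bongers et al., 2021]. Simulations have this property, as one sees by intervening outside the ancestral set. This gives the following.

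**Corollary 1** *Every theory of gain $\lambda$ is within $\delta$, simultaneously for all disturbances and interventions, of a stable discrete theory on the same graph whose states obey the $d$-separation criterion.*

Conditional independence need not survive the limit $\delta\to0$, so this does not conflict with the continuous counterexamples.

### 3.1 EXAMPLE

Measure two variables in grid steps, and fix the disturbances so that

$$x_1=(x_2+1)/2,\qquad x_2=(x_1+1)/2 .$$

The solution is $(1,1)$. Rounding down replaces each right-hand side by $G(y)=\lfloor(y+1)/2\rfloor$. The rounded system has the two solutions $(0,0)$ and $(1,1)$. Under simultaneous updates it also oscillates between $(0,1)$ and $(1,0)$.

Now divide each grid step into three, interpolate the *rounded* map, and add one small unit:

$$F(\sigma)=1+\sum_{t=0}^{2}G\big(\lfloor(\sigma+t)/3\rfloor\big).$$

| $\sigma$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
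|---|---|---|---|---|---|---|---|---|
| $F(\sigma)$ | 1 | 2 | 3 | 4 | 4 | 4 | 4 | 5 |

The system $\sigma_1=F(\sigma_2)$, $\sigma_2=F(\sigma_1)$ always converges to $(4,4)$, which represents $(4/3,4/3)$. Wherever $F$ passes on a unit difference, it also advances the residue modulo 3. A loop shorter than 3 therefore cannot sustain such a difference.

## 4 PROOFS OF THE MAIN RESULTS

Lemmas 4–6 construct the simulations. Lemma 7 gives the lower bound at high precision, and Lemmas 8–10 give the remaining lower bounds.

### 4.1 CONSTRUCTING STABLE SIMULATIONS

Operations on vectors are coordinatewise, including the addition of a scalar.

**Lemma 4** *Let $G:\mathbb Z^p\to\mathbb Z^p$ be bounded and order-preserving, with $G(y+1)\le G(y)+1$. For an integer $R>p$, put*

$$y^t(\sigma)=\left\lfloor\frac{\sigma+t}{R}\right\rfloor,\qquad F(\sigma)=1+\sum_{t=0}^{R-1}G(y^t(\sigma)). \tag{5}$$

*Hold any set of coordinates fixed. Then the remaining equations $\sigma_i=F_i(\sigma)$ have exactly one solution, and every sequence of updates that treats each free coordinate infinitely often reaches it.*

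**Proof:** The map $F$ is bounded and order-preserving. In the free coordinates, choose a box containing the initial state and the range of $F$. Run the given updates from its bottom and top corners. These two trajectories are monotone, so they end at solutions $\sigma\le\tau$. They enclose the given trajectory and every solution. It remains to show that $\sigma=\tau$.

Since $y^R=y^0+1$, we have $F(\xi+1)\le F(\xi)+1$ for all $\xi$. Suppose that $\Delta=\max_i(\tau_i-\sigma_i)\ge1$. Let $A$ be the set of coordinates attaining this maximum, all of which are free. Obtain $\tau'$ from $\tau$ by subtracting 1 on $A$. Then $\tau'\le\sigma+\Delta-1$, so for $i\in A$,

$$F_i(\tau')\le\sigma_i+\Delta-1<\tau_i=F_i(\tau).$$

Hence $G_i(y^t(\tau'))<G_i(y^t(\tau))$ for some $0\le t<R$. In particular $y^t(\tau')\ne y^t(\tau)$, so $R$ divides $\tau_j+t$ for some $j\in A$.

Consider the nondecreasing integer sequence $G_i(y^r(\tau))$, $r=-1,\dots,R-1$. It rises by at most 1 in total, because $y^{R-1}=y^{-1}+1$. It rises at $r=t$, because $y^{t-1}(\tau)\le y^t(\tau')$. Therefore (5) gives

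$$\tau_i\equiv 1+(R-t)\equiv\tau_j+1\pmod R .$$

The set of residues of the $\tau_i$, $i\in A$, is thus nonempty and closed under subtracting 1. It has $R$ elements, which contradicts $|A|\le p<R$. ∎

To remove monotonicity we use the standard device of following upper and lower bounds together (see, e.g., [Enciso et al., 2006]).

**Lemma 5** *The simulations of Theorem 2(i) exist.*

**Proof:** Let $M=\lceil 3/((1-\lambda)\delta)\rceil$ and $R=2n+1$. Suppress $u_i$ and write $\psi_i(z)=Mf_i(z/M)$, with the arguments of $f_i$ clipped to $[0,1]$. For real vectors $a,b$ indexed by $PA_i$, define

$$\varphi_i^\pm(a,b)=\sup_z\Big[\pm\psi_i(z)-\lambda\max_{j\in PA_i}\max(0,\ z_j-a_j,\ -b_j-z_j)\Big],$$

where an empty maximum is 0. Clip $\varphi_i^+$ to $[0,M]$ and $\varphi_i^-$ to $[-M,0]$. These functions are order-preserving and $\lambda$-Lipschitz. When $-b\le a$, the value $\varphi_i^\pm(a,b)$ is the maximum of $\pm\psi_i$ on the box $[-b,a]$. In particular $\varphi_i^\pm(z,-z)=\pm\psi_i(z)$.

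Apply Lemma 4 to the $2n$ functions $G_i^+=\lfloor\varphi_i^+\rfloor$ and $G_i^-=\lceil\varphi_i^-\rceil$. Variable $i$ holds the pair $(\sigma_i^+,\sigma_i^-)$, and its equation reads only its parents. Each $y^t(\sigma)$ is within 1 of $\sigma/R$, so

$$\|F(\sigma)/R-\varphi(\sigma/R)\|\le3. \tag{6}$$

Let $W=6/(1-\lambda)$, and let $S_i$ consist of the integer pairs with

$$1\le\sigma_i^+\le RM+1,\qquad|\sigma_i^++\sigma_i^-|\le WR .$$

If the parents have such states, then $\sigma/R$ is within $W/2$ of a point $(z,-z)$. By (6), $|F_i^++F_i^-|/R\le\lambda W+6=W$. Thus $F$ preserves these state sets, and Lemma 4 gives stability. Their size is at most $CR^2M\le Cn^2/\delta$.

Read a state as $\min(1,\sigma_i^+/(RM))$, and encode $x$ as $(Rv+1,-Rv+1)$ with $v=\lfloor Mx\rfloor$. Under any intervention, let $\sigma$ and $x$ be the two solutions, and let $E$ be the distance from $\sigma/R$ to $(Mx,-Mx)$. The intervened coordinates contribute at most 2. By (6), the others contribute at most $3+\lambda E$. Hence $E\le3/(1-\lambda)$, and the error is at most $\delta$.

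If the theory is monotone, use the single coordinate $G_i=\lfloor\psi_i\rfloor$. The same argument needs only $RM+1$ states.

If $\lambda\le1/3$, keep only the states $(1+\beta^+,1+\beta^-)$ in which $0\le\beta^++\beta^-\le R$ and $R$ divides at least one of $\beta^+,\beta^-$. There are at most $CRM$ of these, and they include the encoded values. For such parent states, each $y^t(\sigma)=(a,b)$ satisfies $0\le a+b\le3$. Then $\psi_i$ varies by at most 1 on $[-b,a]$, so

$$G_i^++G_i^-=\lfloor\max\psi_i\rfloor-\lfloor\min\psi_i\rfloor\in\{0,1\}.$$

Both $G_i^+$ and $G_i^-$ are nondecreasing in $t$, so one of them is constant in $t$. By (5), the smaller state sets are preserved. ∎

The second construction uses redundant digits produced from the most significant end, an idea from on-line arithmetic [Ercegovac, 1977]; see also McInerney (2022).

**Lemma 6** *Let $r=(1+\lambda)/2$. For every $b$, every theory of gain $\lambda$ has a stable $(2^b,r^b)$-simulation.*

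**Proof:** Assign closed intervals to binary words. The empty word receives $[0,1]$. If a word $w$ of length $k$ has the interval $I_w$, then $w0$ and $w1$ receive the leftmost and rightmost subintervals of length $r^{k+1}$. These overlap in length $(2r-1)r^k=\lambda r^k$. Every subinterval of $I_w$ of length at most $\lambda r^k$ therefore lies in one of them.

States are words of length $b$. The first $k$ digits of the parents describe a box, whose image under $f_i(\cdot,u_i)$ is an interval of length at most $\lambda r^k$. These images are nested. Inductively, we can choose digit $k+1$ of $F_i$ so that the interval of the output prefix contains the $k$th image, preferring 0 when both digits work.

Digit $k+1$ depends only on $u_i$ and the first $k$ digits of the parents. The digits therefore settle one position after another, which proves stability. Encode $x$ by a word whose interval contains it, and read a word as its midpoint. By induction on the prefix length, the true solution lies in all the prefix intervals of the discrete solution. ∎

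### 4.2 THE LOWER BOUND AT HIGH PRECISION

The distribution of a uniquely solvable discrete theory is a product of local factors; this is the counting argument of Pearl and Dechter (1996). A continuous density also contains a Jacobian determinant [Spirtes, 1995]. We show that a product needs many states to imitate a determinant.

**Lemma 7** *Let $U_i=(J_i,W_i)$ be uniform on $\{1,\dots,n\}\times[0,1-\lambda]$, and let*

$$x_i=\lambda x_{J_i}+W_i\quad(J_i\ne i),\qquad x_i=\lambda/2+W_i\quad(J_i=i).$$

*This theory has the property stated in Theorem 2(ii).*

**Proof:** The values of $x_1$ fill an interval of length at least $1-\lambda$, so $N\ge(1-\lambda)/(2\delta)$. We may therefore assume that $n$ is large in terms of $\lambda$.

For a joint state $s$, define the $n\times n$ matrix

$$k_{ij}(s)=P\big(F_i(s_{PA_i},(j,W_i))=s_i\big).$$

For any map $\pi$ of $\{1,\dots,n\}$ to itself, let $P_\pi$ denote probability given $J_i=\pi(i)$ for all $i$. Uniqueness and independence imply

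$$P_\pi(s)=\prod_i k_{i\pi(i)}(s),\qquad\sum_s\prod_i k_{i\pi(i)}(s)=1. \tag{7}$$

Call $s$ *live* if no row of $k(s)$ vanishes. If $s$ is live and $F_i(s_{PA_i},(j,w))=s_i$, the other disturbances can be chosen to make $s$ the solution. Accuracy then confines $w$ to an interval of length $4\delta$ determined by $s,i,j$. Thus, for live $s$,

$$k_{ij}(s)\le\eta:=4\delta/(1-\lambda).$$

Let $Q$ be the cube with center $(1/2,\dots,1/2)$ and side $(1-\lambda)/(1+\lambda)$. Summing over permutations $\pi$, put

$$\Sigma=\sum_\pi\operatorname{sgn}(\pi)\,P_\pi(d(s)\in Q)=\sum_{s:\,d(s)\in Q}\det k(s).$$

Only live states contribute. The inequalities of Cauchy–Schwarz and Hadamard give

$$\Sigma^2\le N^n\sum_{s\text{ live}}\prod_i\sum_jk_{ij}(s)^2\le(N\eta)^n\sum_s\prod_i\sum_jk_{ij}(s)=(N\eta n)^n. \tag{8}$$

The last equality applies (7) to each of the $n^n$ maps $\pi$.

We now compute the same signed sum for the continuous theory. For a permutation $\pi$, the affine map from $x$ to $W$ has determinant $D(\pi)=\prod(1-\lambda^\ell)$, with one factor for each cycle of length $\ell\ge2$. It maps $Q$ into $[0,1-\lambda]^n$. Hence $P_\pi(x\in Q)=D(\pi)/(1+\lambda)^n$. By the exponential formula for permutations,

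$$\frac1{n!}\sum_\pi\operatorname{sgn}(\pi)D(\pi)=[z^n]\,\frac{(1+z)e^{\lambda z}}{1+\lambda z}=(-\lambda)^{n-1}(E_{n-1}-\lambda E_n),$$

where $E_n=\sum_{j\le n}(-1)^j/j!\to1/e$. So there is a $\kappa=\kappa(\lambda)>0$ such that, for large $n$, the continuous signed sum has absolute value at least $2\,n!\,\kappa^n$.

The events $x\in Q$ and $d(s)\in Q$ can differ only when $x$ is within $\delta$ of one of the $2n$ hyperplanes bounding $Q$. The density of $x$ is at most $(1-\lambda)^{-n}$, so this has probability at most $4n\delta(1-\lambda)^{-n}$. That is at most $\kappa^n$ when $\delta\le c^n$. Thus $|\Sigma|\ge n!\,\kappa^n\ge(n\kappa/e)^n$. Together with (8), this yields $N\eta\ge n\kappa^2/e^2$. ∎

### 4.3 THE LOWER BOUNDS IN LARGE NETWORKS

We first bound the size of a set of operations that can be wired into loops without creating a second solution. We then extract such operations from any simulation of a suitable network.

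The arguments of an operation $S^{2m}\to S$ are its *ports*. The first $m$ are *low* and the others are *high*. A *translation* is a map $S\to S$ obtained by fixing all ports but one, and it is low or high according to the remaining port.

**Definition 3** *Let $0<\mu<1$. A $(\mu,\varepsilon,m)$-arithmetic consists of a nonempty finite set $S$, a readout $d:S\to[0,1]$, and an operation $\Phi_f:S^{2m}\to S$ for each $\mu$-Lipschitz $f:[0,1]^{2m}\to[0,1]$, such that*

*(i) $|d(\Phi_f(s_1,\dots,s_{2m}))-f(d(s_1),\dots,d(s_{2m}))|\le\varepsilon$ for all inputs, and*

*(ii) no composition of translations that includes both a low and a high one has two fixed points.*

The first step of the next proof adapts the nested partitions used for definite automata [Perles et al., 1963].

**Lemma 8** *A $(\mu,\varepsilon,m)$-arithmetic with $m\ge|S|\lceil1/\varepsilon\rceil$ satisfies*

$$|S|\ge\big(\mu(1-\mu)/(4\varepsilon)\big)^{\alpha(\mu)} .$$

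**Proof:** We may assume $\varepsilon<1/2$. Write $\alpha=\alpha(\mu)>1$.

*Step 1: nested partitions.* A *congruence* is an equivalence relation on $S$ preserved by all translations. Choose a maximal chain of congruences

$$S\times S=\theta_0\supsetneq\theta_1\supsetneq\dots\supsetneq\theta_L,$$

where $\theta_L$ is equality. Then $L<|S|$. We claim that for each $k<L$, either all low translations or all high translations map $\theta_k$ into $\theta_{k+1}$.

Suppose that a low translation $p$ and a high translation $p'$ both fail to do so. Take any pair in $\theta_k\setminus\theta_{k+1}$. Its images under compositions of translations (including the empty composition), together with $\theta_{k+1}$, generate an equivalence relation. This is a congruence, and by maximality it is $\theta_k$. Hence $p$ sends one of these images into $\theta_k\setminus\theta_{k+1}$, and likewise for $p'$. Alternating, we obtain an infinite walk on pairs of distinct states that uses both $p$ and $p'$ infinitely often. Some ordered pair recurs with both translations in between, contrary to (ii).

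*Step 2: a test function.* Let $D_k$ be the largest value of $d(s')-d(s)$ over $(s,s')\in\theta_k$, attained at $(s_k,s_k')$. Then $D_k$ is nonincreasing and $D_L=0$. The constant functions show that $D_0\ge1-2\varepsilon>0$, so $L\ge1$. Put $\gamma_k=\mu(D_k-D_{k+1})$ and $q=\lceil1/\varepsilon\rceil$.

For each $k<L$, reserve a separate group of $q$ ports of the kind supplied by Step 1. Consider inputs in which each port of group $k$ carries $s_k$ or $s_k'$, and all unreserved ports carry a fixed state. To the readout of such an input, assign the value

$$\sum_k\gamma_k\cdot(\text{fraction of group }k\text{ carrying }s_k').$$

If two inputs first differ in group $k$, their readouts are at least $D_k$ apart, while their values differ by at most $\sum_{j\ge k}\gamma_j=\mu D_k$. The assignment is thus well defined and $\mu$-Lipschitz. A real Lipschitz function extends to the whole space with the same constant [McShane, 1934]. Extend this one, clip it to $[0,1]$, and call the result $f$.

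For $z\in\prod_{k<L}[0,\gamma_k]$, let $\Psi(z)$ be the output of $\Phi_f$ when exactly the first $\lfloor qz_k/\gamma_k\rfloor$ ports of group $k$ carry $s_k'$ (none if $\gamma_k=0$). Then

$$\Big|d(\Psi(z))-\sum_kz_k\Big|\le2\varepsilon. \tag{9}$$

Changing a port in group $j$ preserves the $\theta_{j+1}$-class of the output. Hence the $\theta_{k+1}$-class of $\Psi(z)$ depends only on $z_0,\dots,z_{k-1}$.

*Step 3: counting.* We consider only classes that meet the range of $\Psi$. For a $\theta_{k+1}$-class $K$, where $0\le k<L$, let $A_k(K)$ be the set of sums $z_0+\dots+z_{k-1}$ over the prefixes leading to $K$. It is a nonempty finite union of intervals. Writing $|\cdot|$ for length, put

$$\rho_k(K)=|A_k(K)|+\mu D_k .$$

The remaining coordinates of $z$ can add any amount in $[0,\mu D_k]$ without changing the class. By (9),

$$\rho_k(K)\le D_{k+1}+4\varepsilon. \tag{10}$$

For $k\le L-2$, let $K_1,\dots,K_B$ be the $\theta_{k+2}$-classes inside $K$. The sets $A_{k+1}(K_i)$ cover $A_k(K)+[0,\gamma_k]$, whose length is at least $|A_k(K)|+\gamma_k$. Therefore

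$$\sum_i\rho_{k+1}(K_i)\ge\rho_k(K)+(B-1)\mu D_{k+1}.$$

Put $w_k=\rho_k+4\mu\varepsilon/(1-\mu)$. Using (10), we obtain

$$\sum_iw_{k+1}(K_i)\ge\big(1+(B-1)\mu\big)\,w_k(K).$$

By convexity,

$$\sum_iw_{k+1}(K_i)^\alpha\ \ge\ B\Big(\mu+\frac{1-\mu}{B}\Big)^{\alpha}w_k(K)^\alpha\ \ge\ w_k(K)^\alpha. \tag{11}$$

For the last inequality, note that $t+\alpha\ln(\mu+(1-\mu)e^{-t})$ is convex and vanishes at $t=0$ and $t=\ln2$. It is therefore nonnegative at $t=\ln B$ for every integer $B\ge1$.

At $k=0$ there is one class, with $w_0\ge\mu(1-2\varepsilon)+4\mu\varepsilon\ge\mu$. At $k=L-1$ there are at most $|S|$ classes, each with $w_{L-1}\le4\varepsilon/(1-\mu)$ by (10). Iterating (11) proves the lemma. ∎

An *ordered digraph* is a finite loopless digraph with a linear order on its vertices, unrelated to the arrows. Copies are induced and order-preserving. We use the following theorem [Nešetřil and Rödl, 1977, Abramson and Harrington, 1978]. Given ordered digraphs $A,B$ and a finite set of colors, there is an ordered digraph $H$ such that, however the copies of $A$ in $H$ are colored, some copy of $B$ has all its copies of $A$ in one color.

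**Lemma 9** *If every theory of gain $\lambda$ has an $(N,\delta)$-simulation, then for every $m$ there is a $(\lambda,5\delta,m)$-arithmetic with at most $N$ states.*

**Proof:** Let $\mathcal F$ be a finite $\delta$-net in the compact set of $\lambda$-Lipschitz functions $[0,1]^{2m}\to[0,1]$.

A *star* is the ordered digraph on $2m+1$ vertices with an arrow into the middle vertex from each of the others, and no other arrows. A *circuit* is an ordered digraph in which each vertex either has no parents (a *source*) or, together with its parents, induces a star centered at it. Vertices of the second kind carry labels from $\mathcal F$. A circuit defines continuous equations, with the sources set to 0.

Let $B$ be the disjoint union of the ordered digraphs underlying all circuits with at most $\ell$ vertices. Apply the cited theorem twice, to single vertices and to stars, and obtain $H$. The color sets, described below, depend only on $N,\delta,m$ and $\mathcal F$.

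Define a theory on $H$. The disturbance of a vertex selects a star centered there and a function in $\mathcal F$, which is applied to the other vertices of the star in order. A vertex that is the center of no star has value 0. Take an $(N,\delta)$-simulation. By adding unused states, assume that every state set is $\{1,\dots,N\}$. Round the readouts down to multiples of $\delta$, which raises the error to at most $2\delta$.

Color vertex $i$ by $(d_i,e_i(0))$. Color a star by the tables $(\Phi_f)_{f\in\mathcal F}$ that its center uses when this star is selected and every other parent $j$ has state $e_j(0)$. In some copy of $B$, all vertices have one color $(d,o)$ and all stars have one color $(\Phi_f)$. There are finitely many colors, so one choice of $d,o,(\Phi_f)$ occurs for arbitrarily large $\ell$. Fix it.

Embed any circuit in such a copy, and intervene with value 0 on its sources and on all vertices outside it. We conclude:

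(∗) The discrete equations of every circuit, with operations $\Phi_f$ and sources at $o$, have exactly one solution. Its readout is within $2\delta$ of the continuous solution.

Let $S$ be the closure of $\{o\}$ under the operations. Each of its elements is the state at the root of a tree-shaped circuit. Joining $2m$ such trees under a new root and using (∗) gives (i) with error $2\delta+2\lambda\delta\le4\delta$ for $f\in\mathcal F$. For any other $f$, use the operation of a nearest member of $\mathcal F$. The error is then at most $5\delta$.

Suppose that a composition violates (ii). By repeating it, assume that it has length at least 3. Form a ring with one vertex for each translation, and supply the fixed arguments by disjoint trees.

This digraph can be ordered so that it is a circuit. A low translation requires its ring predecessor to come earlier, and a high one requires it to come later. Both kinds occur, so these requirements contain no cycle, and the ring can be ordered. Then insert the remaining parents of each vertex in the positions required by their ports, working outward along the trees. The two fixed points give two solutions of this circuit, contrary to (∗). ∎

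The networks in Lemma 9 are very large. At the cost of a smaller exponent, networks of polynomial size suffice. The argument glues short pieces into a forbidden cycle, as in lower bounds for locally checkable proofs [Göös and Suomela, 2016].

**Lemma 10** *There is an absolute constant $k\ge1$ with the following property. Let $h\ge1$ be an integer with $\delta'=h\delta\le1/2$, and put $N'=\lfloor3N_\lambda(n,\delta)/h\rfloor+1$. If $n\ge(N'/\delta')^k$, then $N'\ge c\,(\delta')^{-\alpha(\lambda^5)}$.*

**Proof:**

*Step 1: changing the scale.* Given a theory of gain $\lambda$ with at most $n$ variables, consider the equations

$$x_i=\big(t_i+f_i((hx_j-t_j)_{j\in PA_i},u_i)\big)/h ,$$

with the arguments of $f_i$ clipped to $[0,1]$. The integers $t_i,t_j\in\{0,\dots,h-1\}$ in the $i$th equation are made part of its disturbance. This theory also has gain $\lambda$. Take a simulation of it with error $\delta$ and $N=N_\lambda(n,\delta)$.

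Each readout is within $\delta$ of at most three of the intervals $[t/h,(t+1)/h]$. For each $i$, fix a $t_i$ whose interval is within $\delta$ of the readouts of at most $3N/h$ states, and use this value in all the equations. Keep those states, and add a failure state $\bot$. An equation now returns $\bot$ if some parent is $\bot$, or if its old output was discarded. Rescale the encoders and readouts, clipping the latter to $[0,1]$. We obtain discrete equations for the original theory, with at most $N'$ states per variable, such that:

(†) For every disturbance and intervention there is exactly one solution avoiding $\bot$, and its error is at most $\delta'$.

*Step 2: the network.* Let $\mu=\lambda^5$ and $m=N'\lceil1/\delta'\rceil$. Let $\mathcal F$ be a finite $\delta'$-net of the $\mu$-Lipschitz functions $[0,1]^{2m}\to[0,1]$. Take a set $A$ of *gates* and a set $B$ of *hubs*, with

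$$|A|=N'^6+N',\qquad|B|=4m^2|A|^3N'^4+1 .$$

For all $a,a'\in A$, $b\in B$ and $1\le p\le2m$, include the variables and arrows

$$a\to(a,b)\to b\to(b,a',p)\to(a',p)\to a'. \tag{12}$$

The variables $(a',p)$ are the ports of $a'$. Each variable other than a gate equals $\lambda$ times the parent selected by its disturbance. A gate divides its ports by $\lambda^4$, clips them to $[0,1]$, and applies the member of $\mathcal F$ selected by its disturbance.

This theory has gain $\lambda$ and $O(m|A||B|)$ variables. That is at most $(N'/\delta')^k$ for a suitable absolute constant $k$, so Step 1 applies.

Select the path (12), and intervene with value 0 on all other parents of $b$ and of $(a',p)$. The state of $a$ then determines that of $b$ by a map $\mathrm{in}_{a,b}$. The state of $b$ determines that of the port by a map $\mathrm{out}_{b,a',p}$.

*Step 3: one hub can be reused.* A *record* of $b$ is a tuple $(a,a',p,s,s',t,t')$ such that $\mathrm{out}_{b,a',p}\circ\mathrm{in}_{a,b}$ sends $s$ to $t$ and $s'$ to $t'$. There are at most $2m|A|^2N'^4$ possible records. By the choice of $|B|$, some hub $b^*$ has only records that belong to more than $2m|A|$ hubs.

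A *wiring* is a set of gates, each of which is either a source, held at the encoding of 0, or has a label from $\mathcal F$ and has each port connected to a gate of the set. Write its discrete equations as though every connection passed through its own copy of $b^*$. The *output* of a gate $a$ in state $s$ is $\mathrm{in}_{a,b^*}(s)$.

Take one or two solutions of these equations. There are at most $2m|A|$ connections. We can therefore route them through distinct hubs, other than $b^*$, that agree with $b^*$ on the states involved. Intervene with value 0 on the sources and all unused variables. The given solutions become solutions of the actual network. By (†), this has two consequences.

(a) A wiring has at most one solution in which no gate is $\bot$.

(b) In an acyclic wiring, no output is $\bot$. If outputs are read by $d=\min(1,d_{b^*}/\lambda^2)$, each is within $\delta'/\lambda^2$ of the continuous value of its gate.

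For (a), note that a $\bot$ on a connection would propagate to a gate. For (b), also leave free the path from the gate in question to $b^*$. The intervened network is acyclic, so its only solution is the one described in (†).

*Step 4: one gate can be reused.* Each gate $a$ now defines operations $\Phi_{a,f}$ on the states of $b^*$, taking the outputs of the gates connected to it to its own output.

Begin with a single source. As long as some unused gate can produce a new output from outputs already present, add it. This ends with an acyclic wiring of at most $N'$ gates. Its set $S$ of outputs avoids $\bot$ and is closed under the operations of every unused gate.

A *move* of an unused gate is a transition $(s,s')\mapsto(t,t')$ between pairs of distinct elements of $S$, realized by one of the gate's translations on $S$. There are at most $N'^4$ possible moves and at least $N'^6$ unused gates. Hence some unused gate $a^*$ has only moves that belong to at least $N'^2$ unused gates.

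Suppose that a nonempty composition of translations of $a^*$ has two fixed points. Then its moves contain a cycle of length at most $N'^2$. Realize this cycle by distinct unused gates, taking their fixed arguments from the acyclic wiring. This gives two solutions avoiding $\bot$, contrary to (a).

Finally, attach $a^*$ to the acyclic wiring and apply (b). Its operations have error at most $(1+\mu)\delta'/\lambda^2$. Allowing for the net, they form a $(\mu,3\delta'/\lambda^2,m)$-arithmetic on $S$. Lemma 8 completes the proof. ∎

**Proof of Theorem 2:** This is Lemmas 5 and 7. ∎

**Proof of Theorem 3:** In Lemma 6, take the least $b$ with $r^b\le\delta$. Since $r^{-\alpha(\lambda)}=2$, we have $2^b\le2\delta^{-\alpha(\lambda)}$. For the lower bound, let $N=\sup_nN_\lambda(n,\delta)$. Apply Lemma 9 with $m=N\lceil1/\delta\rceil$, and then Lemma 8. ∎

**Proof of Theorem 1:** Put $K=\delta N_\lambda(n,\delta)\ge1/2$. Lemmas 5 and 6 give $K\le C\min(n^2,\delta^{1-\alpha(\lambda)})$, which implies the upper bound.

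For the lower bound, let $\omega=\max(\delta,n^{-1/(4k)})$, with $k$ from Lemma 10. If $\omega>1/4$, then $\min(n,1/\delta)$ is bounded and there is nothing to prove. Otherwise take $h=\lceil\omega/\delta\rceil$. Then

$$\omega\le\delta'\le2\omega\le1/2,\qquad\delta'N'\le3K+\delta'\le4K .$$

If $n<(N'/\delta')^k$, then $4K\ge\delta'^2n^{1/k}\ge\omega^{-2}$. If not, Lemma 10 gives $4K\ge c\,(2\omega)^{1-\alpha(\lambda^5)}$. In both cases $\log K\ge c\log(1/\omega)-C$. Since $\log(1/\omega)\ge\frac1{4k}\log\min(n,1/\delta)$, Eq. (3) follows. ∎

## 5 CONCLUSION

The instabilities that Pearl and Dechter saw in discrete simulation can always be removed when the system contracts the maximum norm. The resulting theory keeps the graph, reproduces every intervention to the desired accuracy, and obeys $d$-separation. The difficulty they pointed to is nevertheless real: no fixed number of extra bits suffices. The cost comes from uniqueness alone, since our lower bounds assume no dynamics and are matched by simulations that converge under every order of updates.

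Three questions remain open. For nonmonotone theories of gain above $1/3$, we place the coefficient of $\log n$ at high precision only between 1 and 2. Our lower bounds use variables with many parents, and graphs of bounded in-degree may be cheaper. Finally, our constructions do not cover systems that are stable without contracting the maximum norm.
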